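# On the continuity of Scaled MMD losses with unconstrained critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the optimized Scaled MMD is continuous in the Wasserstein topology for every piecewise affine critic architecture, when its scaling factor is averaged over the interpolates used in WGAN-GP. The earlier guarantee needed fully-connected Leaky-ReLU networks, non-increasing widths, bounded condition numbers, and an averaging measure with a density. We need none of these. For bounded kernels the loss is controlled linearly by the Prokhorov distance, and so is weakly continuous. We find the optimal Hölder exponent with respect to every Wasserstein distance, and show that the constant must grow with the size of the critic. For bounded kernels and targets with a density, continuity holds uniformly over all architectures.

## 1 Introduction

An implicit generative model is trained by reducing a discrepancy between a target distribution $P$ and a model distribution $Q$. A basic requirement is that this loss should become small as $Q$ approaches $P$. The Wasserstein distance meets it through a Lipschitz constraint on the critic [2], and the same device works for losses based on the Maximum Mean Discrepancy (MMD) with a learned kernel [1, 7].

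In practice the Lipschitz constraint is often replaced by control of an average gradient. WGAN-GP [6] averages along segments joining independent samples of $P$ and $Q$, and the Sobolev GAN [11] allows this and other measures. As pointed out in [5, 13], these are not the segments of an optimal coupling. They typically stay long as $Q\to P$, so it is unclear why they should force the loss to vanish. Milne and Nachman [10] identify the one-sided WGAN-GP value, for bounded densities, with a congested transport cost. Their basic upper bound involves the diameter of the domain, and does not vanish as $Q\to P$. The comparisons of dual Sobolev norms with $W_2$ in [14] do vanish, but require bounds on densities.

The closest result to ours is Theorem 1 of Arbel, Sutherland, Bińkowski and Gretton [1]. Their Scaled MMD divides the MMD by a term containing the average gradient of the feature network. They prove Wasserstein continuity by bounding the network's Lipschitz constant by its average gradient. This requires well-conditioned layers that never widen, and they show that the comparison fails without either requirement. We know of no later result that removes them.

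In this paper we show that the loss stays continuous even when that comparison fails. The main step is an exchange argument. If a piecewise affine critic rises quickly across two short pairs of the same combinatorial type, then it has a large average gradient on the segment obtained by exchanging their endpoints. There are boundedly many types, so independent sampling detects the rise.

Section 2 recalls the loss and shows that the choice of averaging measure matters. Section 3 gives the continuity results and matching lower bounds.

## 2 Scaled MMD losses with learned features

We write $|\cdot|$ for Euclidean and Frobenius norms. For distributions on $\mathbb R^d$ and $1\le p\le\infty$, the Wasserstein distance $W_p(P,Q)$ is the infimum of $\|X-Y\|_{L^p}$ over couplings $(X,Y)$. By Strassen's theorem, the Prokhorov distance $\rho(P,Q)$ is the infimum of those $\delta$ for which some coupling has $\Pr(|X-Y|>\delta)\le\delta$. It metrizes weak convergence [4, Chapter 11].

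Let $K$ be a $C^2$ kernel on $\mathbb R^s$, with RKHS norm $\|\cdot\|$, and let $H_K(a)=\nabla_y\nabla_zK(y,z)|_{y=z=a}$. Throughout we make the two kernel assumptions of [1]:

**(I)** $\|K(a,\cdot)-K(a',\cdot)\|\le L_K|a-a'|$ for all $a,a'$.

**(II)** $H_K(a)\succeq\gamma_K^2I$ for all $a$, with $\gamma_K>0$.

Put $q_K=L_K/\gamma_K$. The Gaussian kernel $e^{-|a-a'|^2/2}$ and the linear kernel both have $q_K=1$.

Fix $\lambda>0$. For a probability measure $\mu$ and a family $\Phi$ of maps $\phi:\mathbb R^d\to\mathbb R^s$, the optimized Scaled MMD is
$$
\mathcal D^{\mu,\Phi}(P,Q)=\sup_{\phi\in\Phi}\ \sigma_{\mu,\phi}\,\big\|\mathbb E_PK(\phi(X),\cdot)-\mathbb E_QK(\phi(Y),\cdot)\big\|,
$$
$$
\sigma_{\mu,\phi}^{-2}=\lambda+\int K(\phi,\phi)\,d\mu+\int\operatorname{tr}\big(\nabla\phi^{\mathsf T}H_K(\phi)\nabla\phi\big)\,d\mu .
$$
We set $\sigma_{\mu,\phi}=0$ if an integral diverges. When $K$ is bounded, say $K(a,a)\le B^2$, we write $b=2B/\sqrt\lambda$. When it is unbounded, we assume that $P$ and $Q$ have first moments.

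Theorem 1 of [1] concerns fully-connected $L$-layer Leaky-ReLU$_\alpha$ networks with non-increasing widths and condition numbers at most $\kappa$. If $\mu$ has a density, it bounds the loss by $W_1$ times a constant exponential in $L$. (The constant is printed as $q_K(\kappa/\alpha)^{L/2}/\sqrt s$. A square is dropped in the proof, which supports the exponent $L$. Nothing below depends on this.)

We consider a much larger family. Call a continuous map $\phi$ an *$N$-piece map* if there are affine maps $A_1,\dots,A_N$ and a Borel partition $E_1,\dots,E_N$ of $\mathbb R^d$ with $\phi=A_k$ on $E_k$. We put $\nabla\phi=\nabla A_k$ on $E_k$. This is the usual Jacobian outside finitely many hyperplanes, and our upper bounds hold for every choice of partition.

Let $\Phi_N$ be the set of all $N$-piece maps. A network built from affine operations and $n$ ReLUs, Leaky-ReLUs or pairwise maxima belongs to $\Phi_{2^n}$ for all values of its weights. This includes convolutions, widening layers, residual connections and max-pooling.

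Over such a family, no measure chosen independently of $Q$ gives continuity at every target. The following variant of the DiracGAN [9] shows this.

**Example 1.** Let $d\ge3$, let $K$ be Gaussian with $s=1$, and take $P=\delta_0$, $Q=\delta_\theta$. The bump
$$\phi_r(x)=\min\{1,(2-\|x-\theta\|_\infty/r)_+\}$$
has $2d+2$ pieces. Fix any $\mu$. For Lebesgue-almost every $\theta$, the differentiation theorem for measures gives $\int|\nabla\phi_r|^2d\mu=O(r^{d-2})$ as $r\to0$. For all these $\theta\ne0$, however small,
$$\mathcal D^{\mu,\Phi_{2d+2}}(\delta_0,\delta_\theta)\ge\sqrt{(2-2e^{-1/2})/(1+\lambda)}.$$
The choice $\mu=(P+Q)/2$ also fails, since $\nabla\phi_r$ vanishes at both atoms for small $r$.

## 3 Continuity without constraints on the weights

Let $\nu=\nu_{P,Q}$ be the law of $(1-T)X+TY$, where $X\sim P$, $Y\sim Q$ and $T\sim\mathrm{Uniform}[0,1]$ are independent. This is the WGAN-GP measure, which [1] also uses in its DiracGAN illustration. We write
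$$\mathcal D_N(P,Q)=\mathcal D^{\nu,\Phi_N}(P,Q).$$
Upper bounds on $\mathcal D_N$ apply to every subfamily of $\Phi_N$. They also extend to mixtures, because
$$\mu\ge\beta\mu_0,\quad 0<\beta\le1\quad\Longrightarrow\quad\mathcal D^{\mu,\Phi}\le\beta^{-1/2}\mathcal D^{\mu_0,\Phi}.\tag{1}$$
All proofs are in Appendix A.

### 3.1 Piecewise affine critics

The gradient along independent pairs controls the increments along the short pairs of any coupling. Define
$$c_{N,d}=11N^2\min\{4^N,(6N+1)^d\}.$$

**Proposition 1.** *For every $\phi\in\Phi_N$, every coupling $(X,Y)$ of any two distributions $P,Q$, and every $\delta>0$,*
$$\mathbb E\big[|\phi(X)-\phi(Y)|\,\mathbf 1_{|X-Y|\le\delta}\big]\le c_{N,d}\,\delta\,\|\nabla\phi\|_{L^2(\nu)}.$$

This leads to the main result.

**Theorem 1.** *Let $C=q_Kc_{N,d}$ and $1\le p<\infty$.*

*(a) For all $P$ and $Q$, $\ \mathcal D_N(P,Q)\le C\,W_\infty(P,Q)$.*

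*(b) If $K$ is bounded, then*
$$\mathcal D_N\le(C+b)\,\rho\qquad\text{and}\qquad \mathcal D_N\le2\,b^{\frac1{p+1}}\,(CW_p)^{\frac p{p+1}}.$$
*In particular, $\mathcal D_N(P_n,P)\to0$ whenever $P_n\to P$ weakly.*

*(c) For every $K$, $\ \mathcal D_N(P_n,P)\to0$ whenever $W_1(P_n,P)\to0$. If $P$ and $Q$ are supported in a common set of diameter $R$, then*
$$\mathcal D_N\le3\,(1+q_KR)^{\frac1{p+2}}\,(CW_p)^{\frac p{p+2}}.$$

The constants do not depend on the weights, and $c_{N,d}$ does not depend on the output dimension. The distributions may be discrete or lie on manifolds, and $\nu$ may be singular.

**The induced topology.** Let $K$ be Gaussian with $s=1$, and let $\Phi\subseteq\Phi_N$ contain all linear functionals. Then $\mathcal D^{\nu,\Phi}(P_n,P)\to0$ if and only if $P_n\to P$ weakly. One direction is (b). For the other, $\phi=\langle u,\cdot\rangle$ has the fixed scale $\sigma^{-2}=\lambda+1+|u|^2$. The Gaussian MMD metrizes weak convergence on $\mathbb R$ [16], so every projection converges, and the Cramér–Wold theorem applies.

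**Additive penalties.** Proposition 1 also applies to WGAN-GP itself. For scalar $\phi\in\Phi_N$ and supports in a set of diameter $R$, it gives
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le\omega\,\|\nabla\phi\|_{L^2(\nu)},\qquad\omega=4R^{2/3}(c_{N,d}W_1)^{1/3}.\tag{2}$$
The corresponding inequality of [10], for general Sobolev functions, has the diameter of the domain in place of $\omega$. By (2), the WGAN-GP value over $\Phi_N$ with penalty weight $\Lambda$ is at most $\omega+\omega^2/(4\Lambda)$, for both the one-sided and the two-sided penalty. It therefore tends to zero with $W_1$.

### 3.2 Optimal rates

**Proposition 2.** *Let $s=1$, and let $K$ be Gaussian or linear. There is $c_\lambda>0$, depending only on $\lambda$, with the following properties.*

*(a) For each $1\le p<\infty$ there are $P\ne Q$ on $[0,1]^2$, with $W_p$ arbitrarily small, such that $\mathcal D_3\ge c_\lambda W_p^{p/(p+1)}$ in the Gaussian case and $\mathcal D_3\ge c_\lambda W_p^{p/(p+2)}$ in the linear case.*

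*(b) For integers $n\ge1$ and $m\ge2$, let $d=4n$ and $N=2nm^2$. There are finitely supported $P\ne Q$ with*
$$\mathcal D_N(P,Q)\ge c_\lambda\,n^{-1/2}m^{n/2-2}\,W_\infty(P,Q).$$

Thus both Hölder exponents in Theorem 1 are optimal. For $W_1$ they are $1/2$ and $1/3$, so the linear $W_1$ bound of [1] cannot extend even to three-piece critics.

The constant $c_{N,d}$ is large, but its form is necessary. Taking $m=2$ in (b) gives growth of order $2^{N/16}/\sqrt N$, and fixing $d=4n$ gives order $N^{d/16-1}$. Both terms in the minimum are therefore right up to constant factors in their exponents.

### 3.3 Regular targets

Regularity of the target can replace the bound on the size of the critic. Let $\Phi_{\rm all}$ consist of all locally Lipschitz maps $\phi$, each equipped with a Borel matrix field $\nabla\phi$ such that on every segment $z_t=(1-t)x+ty$,
$$\tfrac{d}{dt}\phi(z_t)=\nabla\phi(z_t)(y-x)\quad\text{for almost every }t.\tag{3}$$
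This family contains every $C^1$ map and every $\Phi_N$.

**Theorem 2.** *Let $K$ be bounded, and let $Q_n\to P$ weakly.*

*(a) If $P$ has a density, then $\mathcal D^{\nu,\Phi_{\rm all}}(P,Q_n)\to0$. Suppose further that translating $P$ by any $h$ moves it by at most $\Gamma|h|$ in total variation. Then, for every $Q$ with $R^2:=\mathbb E_{P\otimes Q}|X-Y|^2<\infty$,*
$$\mathcal D^{\nu,\Phi_{\rm all}}(P,Q)\le3\,(q_KR)^{2/3}\big(b\,\Gamma\,W_1(P,Q)\big)^{1/3}.$$

*(b) If $P$ gives zero mass to every hyperplane, then $\mathcal D^{P,\Phi_N}(P,Q_n)\to0$ for every $N$.*

The bound in (a) involves no property of the network. It applies with $\Gamma=1/(\tau\sqrt{2\pi})$ to any distribution convolved with $\mathcal N(0,\tau^2I)$. Appendix A.4 shows that the density assumption cannot simply be deleted.

Part (b) covers $\mu=P$, the choice made in the image experiments of [1], and by (1) it also covers $\mu=(P+Q_n)/2$. For $\mu=P$ and bounded kernels, it strengthens the continuity statement of [1] in three ways: the networks are unconstrained, the density assumption is relaxed, and weak convergence suffices.

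## 4 Conclusion

With the WGAN-GP measure, the Scaled MMD is a continuous loss for every piecewise affine architecture, without conditioning of the weights or regularity of the distributions. The modulus in $W_1$ becomes Hölder, and the averaging measure depends on $Q$. Proposition 2 and Example 1 show that both changes are necessary.

These results concern population losses, and do not address minibatch estimates or training dynamics. It also remains open whether Theorem 1 holds at singular targets for a fixed architecture with smooth activations.

## A Proofs

We begin with two basic facts. On a segment, an $N$-piece map is a continuous selection from finitely many affine functions of $t$. Away from the finitely many times at which two distinct such functions agree, it locally equals one of them. Hence it is Lipschitz and satisfies (3).

Next, write $F(x)=K(\phi(x),\cdot)$ and $\sigma=\sigma_{\mu,\phi}$. We may always assume $\sigma>0$. Assumption (II) gives
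$$\sigma L_K\|\nabla\phi\|_{L^2(\mu)}\le q_K,\qquad\text{and, if $K$ is bounded,}\quad\sigma\|F(x)-F(y)\|\le b.\tag{4}$$
As in [1], we bound the MMD by $\mathbb E\|F(X)-F(Y)\|$ for a suitable coupling.

### A.1 Continuity for piecewise affine critics

We first deduce Theorem 1 from Proposition 1. The two lemmas we use are proved afterwards.

**Proof of Theorem 1.** Fix $\phi\in\Phi_N$, a coupling $(X,Y)$ and $\delta>0$, and let $\Omega=\{|X-Y|>\delta\}$. Assumption (I), Proposition 1 and (4) give
$$\sigma\,\mathbb E\|F(X)-F(Y)\|\le C\delta+\sigma\,\mathbb E\big[\mathbf 1_\Omega\|F(X)-F(Y)\|\big].\tag{5}$$

(a) For $\delta>W_\infty$, choose a coupling with $\Pr(\Omega)=0$. Then let $\delta\downarrow W_\infty$.

(b) By (4) and (5), $\mathcal D_N\le C\delta+b\Pr(\Omega)$. For $\delta>\rho$ some coupling has $\Pr(\Omega)\le\delta$, which proves the first bound. An optimal coupling for $W_p$ has $\Pr(\Omega)\le(W_p/\delta)^p$. Choosing $\delta$ so that $C\delta=b(W_p/\delta)^p$ proves the second. The cases $W_p\in\{0,\infty\}$ are trivial.

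(c) Let $(X',Y')$ be an independent copy of $(X,Y)$. Both $(X,Y')$ and $(X',Y)$ have law $P\otimes Q$. Under this law, the function $J$ of Lemma 2 has mean at most $\sigma^{-2}$. Apply that lemma to $F(X)$ on the segment $[X,Y']$, and to $F(Y)$ on $[X',Y]$. With Cauchy–Schwarz, (5) becomes
$$\mathcal D_N\le C\delta+\sqrt{\mathbb E[\mathbf 1_\Omega(1+q_K|X-Y'|)]}+\sqrt{\mathbb E[\mathbf 1_\Omega(1+q_K|X'-Y|)]}.\tag{6}$$

If $W_1(P_n,P)\to0$, take couplings $(X_n,Y_n)$ with $\mathbb E|X_n-Y_n|\to0$. Since $Y_n\sim P$, the variables $|X_n|$ and $|Y_n|$ are uniformly integrable. For fixed $\delta$ we also have $\Pr(\Omega_n)\to0$. Both square roots in (6) therefore vanish in the limit. Hence $\limsup_n\mathcal D_N(P_n,P)\le C\delta$ for every $\delta>0$.

For supports in a set of diameter $R$, (6) gives
$$\mathcal D_N\le C\delta+2\sqrt{1+q_KR}\,(W_p/\delta)^{p/2}.$$
Choose $\delta$ so that $C\delta=\sqrt{1+q_KR}\,(W_p/\delta)^{p/2}$. ∎

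**Proof of Proposition 1.** First let $\phi$ be scalar, and let $\pi$ be the law of $(X,Y)$. For $\eta>0$, define
$$S_\eta=\{(x,y):|x-y|\le\delta,\ \phi(y)-\phi(x)\ge\eta\},\qquad G(x,y)=\int_0^1|\nabla\phi((1-t)x+ty)|\,dt.$$
Let $(X',Y')$ be an independent copy of $(X,Y)$, and abbreviate $G=G(X,Y')$.

Lemma 1 splits $S_\eta$ into at most $M=\min\{16^N,N(6N+1)^{2d}\}$ classes $S_{\eta,j}$, and gives $G\ge\eta/(4\delta)$ whenever both pairs lie in the same class. Therefore
$$\Pr\Big(G\ge\frac\eta{4\delta}\Big)\ge\sum_j\pi(S_{\eta,j})^2\ge\frac{\pi(S_\eta)^2}M.$$
Taking square roots and integrating over $\eta$ yields
$$\mathbb E\big[(\phi(Y)-\phi(X))_+\mathbf 1_{|X-Y|\le\delta}\big]=\int_0^\infty\pi(S_\eta)\,d\eta\le4\delta\sqrt M\int_0^\infty\sqrt{\Pr(G\ge r)}\,dr.\tag{7}$$

Let $g_k=|\nabla A_k|$, and let $\tau_k\in[0,1]$ be the time that the segment from $X$ to $Y'$ spends in $E_k$. Then $G=\sum_kg_k\tau_k$ and $\mathbb E\tau_k=\nu(E_k)$. If $G\ge r$, then $Ng_k\tau_k\ge r$ for some $k$. A union bound and two uses of Cauchy–Schwarz give
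$$
\int_0^\infty\sqrt{\Pr(G\ge r)}\,dr\le N\sum_kg_k\int_0^1\sqrt{\Pr(\tau_k\ge v)}\,dv\le N\sum_kg_k\sqrt{\nu(E_k)}\le N^{3/2}\|\nabla\phi\|_{L^2(\nu)}.
$$
So the left side of (7) is at most $4N^{3/2}\sqrt M\,\delta\,\|\nabla\phi\|_{L^2(\nu)}$.

For general $s\ge1$, apply this bound to the $N$-piece function $\langle\xi,\phi\rangle$, and average over $\xi\sim\mathcal N(0,I_s)$. We have
$$\mathbb E\langle\xi,a\rangle_+=|a|/\sqrt{2\pi},\qquad\mathbb E|\xi^{\mathsf T}\nabla\phi|^2=|\nabla\phi|^2.$$
By Jensen's inequality, the claim holds with constant $4\sqrt{2\pi}\,N^{3/2}\sqrt M\le c_{N,d}$. ∎

The next lemma is the exchange argument. The idea of comparing all affine pieces at the two ends of a segment comes from the max–min representation of piecewise affine functions [12].

**Lemma 1.** *Let $\phi\in\Phi_N$ be scalar, and let $\delta,\eta>0$. The set $S_\eta$ has a Borel partition into at most $\min\{16^N,N(6N+1)^{2d}\}$ classes such that any $(x,y)$ and $(x',y')$ in the same class satisfy $G(x,y')\ge\eta/(4\delta)$.*

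*Proof.* Divide $\mathbb R$ into the four bins
$$(-\infty,0),\quad[0,\eta/2),\quad[\eta/2,\eta),\quad[\eta,\infty).$$
Label $(x,y)\in S_\eta$ by the bins containing the $2N$ numbers
$$u_k=A_k(x)-\phi(x),\qquad v_k=A_k(y)-\phi(x),\qquad1\le k\le N.$$
The classes are the sets of pairs with equal labels. There are at most $16^N$ of them.

For the other count, restrict to $x\in E_j$, where $\phi(x)=A_j(x)$. The label is then determined by membership of $(x,y)$ in at most $6N$ closed half-spaces of $\mathbb R^{2d}$. Pick one point for each label that occurs. Enlarge the half-spaces slightly, so that no chosen point changes membership or lies on a boundary. The chosen points now lie in distinct regions of an arrangement of at most $6N$ hyperplanes. Such an arrangement has at most $\sum_{i\le2d}\binom{6N}i\le(6N+1)^{2d}$ regions [3; 8, Section 6.1]. Summing over $j$ gives the count.

Now let $(x,y)$ and $(x',y')$ have the same label, and write $u'_k,v'_k$ for the numbers attached to the second pair. Put $z_t=(1-t)x+ty'$ and
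$$f(t)=\phi(z_t)-(1-t)\phi(x)-t\phi(x').$$
Then $f(0)=0$ and $f(1)\ge\eta$. For all but finitely many $t$, if $z_t\in E_k$ then
$$f(t)=(1-t)u_k+tv'_k,\qquad f'(t)=v'_k-u_k.$$
Consider such a time with $0<f(t)<\eta$. There are three cases.

- If $v'_k$ and $u_k$ lie in the same bin, that bin contains $f(t)$. It is therefore one of the two bounded bins, and $f'(t)\le\eta/2$.
- If $v'_k$ lies in a lower bin than $u_k$, then $f'(t)<0$.
- If $v'_k$ lies in a higher bin than $u_k$, equality of labels gives $v_k>u'_k$. Hence
$$f'(t)<(v'_k-u_k)+(v_k-u'_k)=\nabla A_k(y-x)+\nabla A_k(y'-x')\le2\delta|\nabla A_k|.$$

In every case $f'(t)\le\eta/2+2\delta|\nabla\phi(z_t)|$. The clipped function $\min\{\eta,f_+\}$ runs from $0$ to $\eta$, so
$$\eta=\int_{\{0<f<\eta\}}f'(t)\,dt\le\frac\eta2+2\delta\,G(x,y').\qquad∎$$

**Lemma 2.** *Let $\phi\in\Phi_N$ and $z_t=(1-t)x+ty$, and set*
$$J(x,y)=\int_0^1\big(\|F(z_t)\|^2+\gamma_K^2|\nabla\phi(z_t)|^2\big)\,dt.$$
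*Then both $\|F(x)\|^2$ and $\|F(y)\|^2$ are at most $(1+q_K|x-y|)\,J(x,y)$.*

*Proof.* The function $h(t)=\|F(z_t)\|$ is Lipschitz. By (I) and (3), $|h'|\le L_K|x-y|\,|\nabla\phi(z_t)|$ almost everywhere, so
$$2h|h'|\le q_K|x-y|\big(h^2+\gamma_K^2|\nabla\phi(z_t)|^2\big).$$
Now use $\max h^2\le\int_0^1h^2+\int_0^12h|h'|$. ∎

**Proof of (2).** By (3), an independent pair from $P\otimes Q$ has an increment of $\phi$ with $L^2$ norm at most $R\|\nabla\phi\|_{L^2(\nu)}$. Given any coupling $(X,Y)$, draw $\tilde X\sim P$ and $\tilde Y\sim Q$ independently of it and of each other. The chain $X,\tilde Y,\tilde X,Y$ consists of three such pairs, so
$$\|\phi(X)-\phi(Y)\|_{L^2}\le3R\|\nabla\phi\|_{L^2(\nu)}.$$
Take an optimal coupling for $W_1$. Use Proposition 1 on the event $|X-Y|\le\delta$, and Cauchy–Schwarz on its complement:
$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le\big(c_{N,d}\,\delta+3R\sqrt{W_1/\delta}\big)\|\nabla\phi\|_{L^2(\nu)}.$$
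Choosing $c_{N,d}\,\delta=R\sqrt{W_1/\delta}$ proves (2).

Finally, let $a=\|(|\nabla\phi|-1)_+\|_{L^2(\nu)}$. Either WGAN-GP objective is at most $\omega(1+a)-\Lambda a^2\le\omega+\omega^2/(4\Lambda)$. ∎

### A.2 Lower bounds

For both kernels in Proposition 2, $H_K=1$.

**Proof of Proposition 2(a).** For $\varepsilon,r\in(0,1)$ and $h>0$, take
$$P=(1-\varepsilon)\delta_0+\varepsilon\delta_{(1,0)},\qquad Q=(1-\varepsilon)\delta_0+\varepsilon\delta_{(1,r)},$$
$$\phi(z)=h\max\{0,\min\{2z_1-1,\ 4z_2/r-1\}\}.$$
Then $W_p\le\varepsilon^{1/p}r$ and $\phi(1,r)=h$, while $\phi$ vanishes near the horizontal axis.

Only two segments contribute to the scaling factor. The one from $0$ to $(1,r)$ has probability $\varepsilon(1-\varepsilon)$ and mean squared gradient $2h^2$. The one from $(1,0)$ to $(1,r)$ has probability $\varepsilon^2$ and mean squared gradient $4h^2/r^2+2h^2$. Thus
$$\int|\nabla\phi|^2d\nu=h^2(2\varepsilon+4\varepsilon^2/r^2),\qquad\int\phi^2d\nu\le\varepsilon h^2.$$

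For the Gaussian kernel, take $h=1$ and $r=\varepsilon$. The MMD is $\varepsilon\sqrt{2-2e^{-1/2}}$, and $W_p^{p/(p+1)}\le\varepsilon$.

For the linear kernel, take $h=\varepsilon^{-1/2}$ and $r=\varepsilon^{1/2}$. The MMD is $\varepsilon^{1/2}$, and $W_p^{p/(p+2)}\le\varepsilon^{1/2}$.

In both cases $\sigma^{-2}\le\lambda+7$. Let $\varepsilon\to0$. ∎

**Proof of Proposition 2(b).** Let $V$ consist of $m$ equally spaced points on the unit circle. Distinct points of $V$ are at least $4/m$ apart. Put $r=m^{-n/2}$ and $\varepsilon=r^2/m^2$. With $U$ uniform on $V^n\subset\mathbb R^{2n}$, let $P$ and $Q$ be the laws of $(U,0)$ and $(U,rU)$. Then $W_\infty\le r\sqrt n$.

Write points of $\mathbb R^{4n}$ as $(w,rv)$, with blocks $w_k,v_k\in\mathbb R^2$. For each triple $(k,a,a')$ with $k\le n$ and $a\ne a'$ in $V$, define
$$\ell=\frac{\langle w_k-a,a'-a\rangle}{|a'-a|^2},\qquad g=1-\langle a,w_k-v_k\rangle-\langle a',v_k\rangle,\qquad f=\ell-m^2(g-\varepsilon)_+.$$
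Let $\phi$ be the maximum of $0$ and all these functions $f$, partitioned according to the branch selected. It has at most $2nm(m-1)+1\le N$ pieces. Each $\ell$ has gradient norm at most $m/4$, and every piece has gradient norm at most $4m^2/r$.

At time $t$ on the segment from $(u,0)$ to $(u',ru')$, we have $w=(1-t)u+tu'$ and $v=tu'$. Consequently
$$g=\tfrac12\big[(1-t)|u_k-a|^2+t|u'_k-a'|^2\big],$$
$$\ell\le t+\tfrac m4\big[(1-t)|u_k-a|+t|u'_k-a'|\big]\le t+\tfrac{m^2}8g.$$
The last step uses that each distance is either zero or at least $4/m$. It follows that $f\le t+m^2\varepsilon/8\le t+1/16$ always, and that $f<t$ when $g\ge2\varepsilon$.

Call a triple *matching* if $(a,a')=(u_k,u'_k)$. A matching triple has $g=0$ and $f=\ell=t$, and one exists whenever $u\ne u'$. Every other triple has $g\ge8m^{-2}\min\{t,1-t\}$.

Hence, if $u\ne u'$ and $\min\{t,1-t\}\ge r^2/4$, the selected branch is the $\ell$ of a matching triple, and $|\nabla\phi|\le m/4$. The remaining choices of $(u,u',t)$ have probability at most $m^{-n}+r^2/2=3r^2/2$. Therefore
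$$\int|\nabla\phi|^2d\nu\le m^2/16+24m^4\le25m^4.$$

The same estimates show that $\phi\in[0,1/16]$ on the support of $P$, that $\phi\in[1,17/16]$ on the support of $Q$, and that $0\le\phi\le17/16$ on all segments. For either kernel, the MMD is then at least $1/2$, and $\sigma^{-2}\le(\lambda+27)m^4$. So $\mathcal D_N\ge m^{-2}/(2\sqrt{\lambda+27})$, while $W_\infty\le\sqrt n\,m^{-n/2}$. ∎

### A.3 Continuity at regular targets

**Proof of Theorem 2(a).** Let $(X',Y)$ be a coupling of $P$ and $Q$, and let $X\sim P$ be independent of it. Put
$$Z_t=(1-t)X+tY,\qquad\tilde Z_t=(1-t)X+tX'.$$
Let $\Delta(h)$ be the total variation distance between $P$ and its translate by $h$. It is at most $1$, and it tends to $0$ as $h\to0$ because $P$ has a density.

Conditioning on $(X',Y)$ shows that the laws of $Z_t$ and $\tilde Z_t$ are within total variation $\mathbb E\,\Delta\big(\frac t{1-t}(Y-X')\big)$. Also, $\tilde Z_t$ and $\tilde Z_{1-t}$ have the same law. For $0<t\le1/2$ and any $\phi\in\Phi_{\rm all}$, this gives
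$$\sigma\|\mathbb EF(Z_t)-\mathbb EF(Z_{1-t})\|\le b\,\mathbb E\Big[\Delta\big(\tfrac t{1-t}(Y-X')\big)+\Delta\big(\tfrac{1-t}t(Y-X')\big)\Big].\tag{8}$$

By (I) and (3),
$$\|F(X)-F(Z_t)\|\le L_K|X-Y|\int_0^t|\nabla\phi(Z_u)|\,du.$$
Cauchy–Schwarz and (4) then give, for every $R_0>0$,
$$\sigma\,\mathbb E\|F(X)-F(Z_t)\|\le q_KR_0\sqrt t+b\Pr(|X-Y|>R_0).\tag{9}$$
The same bound holds for $Y$ and $Z_{1-t}$. The loss is thus at most the right side of (8) plus twice that of (9), and neither depends on $\phi$.

For $Q=Q_n$, choose couplings with $Y-X'\to0$ in probability. Let $n\to\infty$, then $t\to0$, and then $R_0\to\infty$, using tightness. This proves continuity.

For the rate, omit the truncation, so that the right side of (9) becomes $q_KR\sqrt t$. With an optimal coupling, (8) is at most $b\Gamma W_1/t$. The loss is therefore at most
$$2q_KR\sqrt t+b\Gamma W_1/t.$$
Assume $W_1>0$ and take $t^{3/2}=b\Gamma W_1/(q_KR)$. The claimed bound is then $3q_KR\sqrt t$, and it follows if $t\le1/2$. If $t>1/2$, integrating along the whole segment bounds the loss by $q_KR\le3q_KR\sqrt t$. ∎

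**Proof of Theorem 2(b).** This is a uniformity-class argument in the manner of [15]. Let
$$h(\delta)=\sup_HP(\operatorname{dist}(X,H)\le\delta),$$
where $H$ ranges over hyperplanes. We claim that $h(\delta)\to0$ as $\delta\to0$.

Otherwise there are slabs $\{|\langle u_j,x\rangle-c_j|\le\delta_j\}$ of mass at least $\varepsilon>0$, with $|u_j|=1$ and $\delta_j\to0$. Tightness bounds $c_j$, so we may assume $(u_j,c_j)\to(u,c)$. The points lying in infinitely many of these slabs have mass at least $\varepsilon$. They all lie in the hyperplane $\langle u,x\rangle=c$, which is a contradiction.

Given $\phi\in\Phi_N$, cover the sets on which two distinct maps $A_k,A_l$ agree by at most $N^2$ hyperplanes. If the closed $\delta$-ball around $x$ meets none of them, connectedness forces $\phi$ to equal a single affine map on that ball. There $|\phi(x)-\phi(y)|\le\delta|\nabla\phi(x)|$. By (4) with $\mu=P$, every coupling satisfies
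$$\mathcal D^{P,\Phi_N}(P,Q)\le q_K\delta+b\big(\Pr(|X-Y|>\delta)+N^2h(\delta)\big).$$
Take $Q=Q_n$, with couplings such that $X-Y\to0$ in probability. Let $n\to\infty$, and then $\delta\to0$. ∎

### A.4 Singular targets with unrestricted critics

Theorem 1 bounds the number of pieces, and Theorem 2(a) assumes a density. We show that continuity can fail if both assumptions are dropped. Let $K$ be Gaussian, with $s=1$.

Let $S\subset[0,1]^3$ be the cube of a Cantor set of positive measure, and let $U,U'$ be independent and uniform on $S$. They have bounded densities on $\mathbb R^3$, so $\mathbb E|U-U'|^{-2}<\infty$. In $\mathbb R^7$, put $x_u=(u,0,0)$ and $y_u=(u,ru,r)$. Let $P$ and $Q_r$ be the laws of $x_U$ and $y_U$. Then $W_\infty(P,Q_r)\le2r$.

Fix $r>0$. Partition $S$ into finitely many compact sets $S_i$ of small diameter, and pick $u_i\in S_i$. Let $\Sigma_{ij}$ consist of the points
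$$(1-t)x_u+ty_{u'},\qquad u\in S_i,\quad u'\in S_j,\quad t\in[0.1,0.9].$$
Such a point determines $(t,u,u')$, so these compact sets are disjoint. There is therefore a smooth function $\ell$ that agrees near each $\Sigma_{ij}$ with
$$z\mapsto\frac{\langle z-x_{u_i},\,y_{u_j}-x_{u_i}\rangle}{|y_{u_j}-x_{u_i}|^2}.$$
All segments have length at least $r$. A sufficiently fine partition thus gives $|\ell-t|\le0.1$ and $|\nabla\ell|\le2/|u-u'|$ on every $\Sigma_{ij}$.

Choose smooth functions $\chi,\zeta:\mathbb R\to[0,1]$, independent of $r$, as follows. The function $\chi$ is $0$ below $0.4$ and $1$ above $0.6$. The function $\zeta$ is supported in $(0.1,0.9)$ and equals $1$ on $[0.2,0.8]$. With $\tau=z_7/r$, set
$$\phi=\chi\big(\tau+\zeta(\tau)(\ell-\tau)\big).$$

On each segment $\tau=t$, and the argument of $\chi$ is within $0.1$ of $t$. So $\phi=0$ on the support of $P$, and $\phi=1$ on that of $Q_r$. The gradient of $\phi$ vanishes at times outside $[0.3,0.7]$, and near the remaining points $\phi=\chi(\ell)$. Hence
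$$\int|\nabla\phi|^2d\nu\le4\|\chi'\|_\infty^2\,\mathbb E|U-U'|^{-2},$$
uniformly in $r$. It follows that $\mathcal D^{\nu,\Phi_{\rm all}}(P,Q_r)$ stays bounded away from zero, although $W_\infty(P,Q_r)\to0$.
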